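\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Decentralized Novelty Detection at the Optimal Communication Rate via Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work determines how many bits are needed to detect novelties with false discovery rate (FDR) control when the reference data are spread over several agents. A batch of $n$ test points contains $s$ novelties, which lie in an unknown member of an arbitrary finite class of regions. Its null points mix the local population with that of one other agent. For $s$ at least polylogarithmic, we prove that the optimal cost per agent is $1+\min\{L^\star,n/s^2\}$ up to polylogarithmic factors, where $L^\star$ is the star number of the class. At a fixed novelty fraction $\pi=s/n$, more data therefore mean fewer bits, and polylogarithmically many suffice once $n\ge\pi^{-2}$. Taking the maximum of exchanged quantized scores requires order $\min\{L^\star,1/\pi\}$ bits however large $n$ is. The protocol uses the contaminated test batch as side information for decoding a model of another agent's null. It controls the FDR in finite samples under the full composite null, and the converse covers all interactive protocols.
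\end{abstract}

\section{Introduction}

\noindent A novelty detector compares a batch of test points with reference data known to be normal, and reports the points that do not fit. The false discovery rate (FDR)~\cite{bh} is the usual error measure for such reports, and conformal methods control it in finite samples~\cite{bates}. AdaDetect~\cite{ada} gains power by learning where to look from the contrast between the reference sample and the test batch.

Loh and Xiang~\cite{lx} consider a composite null made of $K$ populations whose samples stay with $K$ different agents. Their agents exchange quantized copies of locally trained score functions, and their simulations show that coarse quantization can cost little power. The question behind their proposal remains open: how many bits does detection require, and is exchanging models the right way to spend them? The difficulty is that the two samples to be contrasted may be in different places. An agent does not know which part of its null matters for someone else's batch, so it appears to have to describe all of it.

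Most work on decentralized multiple testing starts from given $p$-values~\cite{qute,pour,dubey} and does not meet this difficulty. In distributed learning, classes learnable by statistical queries admit cheap protocols~\cite{svw}, while agnostic learning to accuracy $\pi$ from arbitrarily split data can cost about $1/\pi$~\cite{klmy}. The closest result is that of Andoni, Malkin and Nosatzki~\cite{amn}, who show that extra samples reduce the cost of two-party closeness testing. Their bounds are polynomial in the alphabet size. For histograms, the rate $n/s^2$ below is the familiar one from heavy-hitter sketches~\cite{ccf}, but linear sketches need a class with a small factorization norm.

In this work, we show that the rate $n/s^2$ is attainable for \emph{every} finite class of detectors, with polylogarithmic dependence on the sizes of the class and the alphabet. A converse then identifies the optimal cost of each class. The idea is that a batch containing points from another agent's population lets its holder predict most of that agent's model. Only the unpredictable part has to be sent.

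Several ingredients come from elsewhere. The model is fitted by a variant of PREM~\cite{prem}, which combines private multiplicative weights~\cite{hr} with the retirement of frequently used points~\cite{kms}. We use the principle that privacy prevents overfitting~\cite{dwork,fs}, the sampling method of~\cite{br,la}, and, for the converse, the information complexity method of~\cite{bjks}. The threshold $n=\pi^{-2}$ parallels the quadratic cost of converting privacy into replicability~\cite{bun}. The main new step is Lemma~\ref{lem:ratio}. It bounds the information that the fitted model carries for a receiver whose sample is diluted by a second population and contaminated by arbitrary novelties.

\section{Background}

\subsection{Problem Statement: The Cost of Novelty Detection}

Records take values in a finite set $\cX$. Agent $a\in\{1,\dots,K\}$, with $K\ge2$, holds $n$ independent reference points from an unknown law $P_a$. Agent~1 also holds a test batch $X_1,\dots,X_n$. Remark~\ref{rem:global} treats one batch per agent. A finite class $\cC$ of \emph{regions} $h\subseteq\cX$ is known to everyone. It may be, for instance, the rejection sets of all trees or networks of a given description length.

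Agents write bits on a common board, using public and private coins. The board and the public coins determine who speaks next. At the end, agent~1 rejects some test points. The \emph{cost} is the largest number of bits that any one agent may write. With $\mathsf V$ false rejections among $\mathsf R$ in total,
\[
\mathrm{FDR}=\E\big[\mathsf V/(\mathsf R\vee1)\big].
\]

\begin{assumption}[Composite Null]\label{as:null}
Each test index is either a novelty or a null assigned to one of the $K$ populations. Null points follow their assigned laws. All null test points and reference points are mutually independent. The novelties may depend on each other and on all other data, but not on the coins.
\end{assumption}

\begin{assumption}[One Visiting Population]\label{as:visit}
There are at most $s$ novelties, and every null test point comes from $P_1$ or from one other law $P_a$. Neither $a$ nor the proportions are known.
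\end{assumption}

Assumption~\ref{as:visit} is used only for power. For $K=2$ it places no restriction on the nulls.

\begin{definition}[Optimal Cost]\label{def:cost}
Fix $\alpha\in(0,1/4]$. A protocol is \emph{successful} if:
\begin{enumerate}
\item \textbf{FDR control:} $\mathrm{FDR}\le\alpha$ under Assumption~\ref{as:null}.
\item \textbf{Power:} it rejects at least $3/4$ of the novelties in expectation whenever Assumption~\ref{as:visit} also holds, there are at least $s/2$ novelties, and they all lie in one region $h\in\cC$ with $\max_aP_a(h)=0$.
\end{enumerate}
Let $B^\star$ be the least cost of a successful protocol.
\end{definition}

\subsection{Notation}

For $g\subseteq\cX$, let $\mu_a(g)$, $T(g)$ and $\nu(g)$ count the reference points of agent $a$, the test points and the novelties in $g$. Thus $V=T-\nu$ counts null test points.

The \emph{star number} $L^\star$ of $\cC$ is the largest $L$ for which there are points $x_1,\dots,x_L$ and regions $h_1,\dots,h_L$ with $h_i\cap\{x_1,\dots,x_L\}=\{x_i\}$. This is the parameter of~\cite{hy}, centered at the empty set.

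Fix a tolerance $\eta\in(0,1)$ and a failure probability $\delta\in(0,\alpha/2]$. With $C_0$ a large absolute constant, put
\begin{gather*}
\kappa=\alpha\eta/250,\qquad r=\kappa s,\qquad J=\lceil\log_2n\rceil+1,\\
\Lambda=\big\lceil C_0\ln(nK|\cX||\cC|/\delta)\big\rceil .
\end{gather*}
We assume throughout that
\begin{equation}\label{eq:size}
C_0\Lambda^4/\kappa^2\le s\le n .
\end{equation}
The letters $c,C$ denote positive absolute constants. ``With high probability'' (whp) means with probability at least $1-Ce^{-\Lambda/2}$, which exceeds $1-\delta/K$.

\begin{definition}[Screen]
A region $h\in\cC$ is \emph{admissible} if $\max_aP_a(h)\le r/n$. A list $\cL\subseteq\cC$ is a \emph{screen} if it contains every admissible region and $V(h)\le75r$ for all $h\in\cL$.
\end{definition}

Lemma~\ref{lem:clear} below turns any screen into a detector at polylogarithmic cost. The main task is thus to give agent~1 a screen.

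\subsection{Baselines}

The three lemmas in this subsection are proved in Appendix~\ref{app:base}.

\subsubsection{Baseline 1: Model Exchange}
Each agent $a\ne1$ sends a message, based on its own data, that specifies a score function $F^{(a)}$. Agent~1 trains a score $F^{(1)}$ on its own reference sample and test batch. It rejects the points with $\max_aF^{(a)}(X_i)\ge t$, where $t$ may depend on everything. This is the aggregation rule of~\cite{lx}, with arbitrary learners, quantizers and thresholds.

\begin{lemma}\label{lem:me}
A successful model exchange scheme has cost at least $c\min\{L^\star,n/s\}-C$.
\end{lemma}

\subsubsection{Baseline 2: Pooling a Subsample}
Sending a pruned subsample of the records already attains this cost, up to logarithms.

\begin{lemma}\label{lem:sub}
Under Assumption~\ref{as:null}, agent~1 can obtain a screen whp at cost $C\Lambda^2(1+\min\{L^\star,n/r\})$.
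\end{lemma}

\subsubsection{Baseline 3: Linear Sketches}
Let $\Gamma\ge1$ be least such that $\one\{x\in h\}=\langle u_h,v_x\rangle$ for Euclidean vectors with $\|u_h\|\le1$ and $\|v_x\|\le\Gamma$. Standard subspace embeddings~\cite{sarlos} give the following.

\begin{lemma}\label{lem:sketch}
Under Assumption~\ref{as:null} with at most $s$ novelties, agent~1 can obtain a screen whp at cost $C\kappa^{-2}K\Gamma^2\Lambda^3(1+n/s^2)$.
\end{lemma}

The factor $\Gamma^2$ can be of order $|\cX|$. The method of the next section removes it.

\section{Methods}

Every agent $a\ne1$ fits a random model of its reference sample at each scale $j\in\{0,\dots,J-1\}$, and sends only a short hash of the fitting history. Scale $j$ is meant for a batch in which a fraction of about $2^{-j}$ comes from $P_a$.

\subsection{Step 1: Randomized Fitting}

Write $\mu=\mu_a$, and set
\[
\tau=2^jr/\Lambda,\qquad\beta=2\Lambda/\tau,\qquad\varphi(l)=1/(1+e^{-l}).
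\]
The procedure builds a measure $D$ on $\cX$ in $J$ levels. Level $\ell$ works on a set $W_\ell$, where $W_1=\cX$, and starts from $D(x)=1/|\cX|$ on $W_\ell$. A point of $W_\ell$ is \emph{active} until it has been updated $\Lambda$ times in this level.

A \emph{pass} makes one step for each pair $(h,\sigma)\in\cC\times\{\pm1\}$, in a fixed order. At step $t$, let $\sigma_t$ be the sign, let $g_t$ be the active part of $h$, and let
\[
c_t=\begin{cases}\tau+2D(g_t),&\sigma_t=+1,\\ \tau-D(g_t)/2,&\sigma_t=-1.\end{cases}
\]
The step \emph{fires}, written $F_t=1$, with probability
\begin{equation}\label{eq:fire}
p_t=\varphi\big(\beta(\sigma_t\mu(g_t)-c_t)\big).
\end{equation}
Otherwise $F_t=0$. If it fires, every weight in $g_t$ is multiplied by $e^{\sigma_t/2}$.

The level ends after the first pass in which nothing fires, or after $n$ passes. Active points then keep their weights, and the other points of $W_\ell$ form $W_{\ell+1}$. Points of $W_{J+1}$ receive weight zero. Call the result $D_{a,j}$.

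The \emph{history} $\omega=(F_t)_t$ determines $D_{a,j}$, and its first $t-1$ entries determine $g_t,\sigma_t,c_t$. Let $p(\omega)$ be its law given the data. Every point lies in $g_t$ for at most $J\Lambda\le\Lambda^2$ firing steps.

\begin{lemma}[Accuracy]\label{lem:fit}
Whp, at most $n$ steps fire in each run, and for all $a,j$ and $h\in\cC$,
\begin{equation}\label{eq:acc}
\begin{aligned}
\mu_a(h)&\le2D_{a,j}(h)+3\cdot2^jr,\\
D_{a,j}(h)&\le2\mu_a(h)+3\cdot2^jr .
\end{aligned}
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:fit}.

\subsection{Step 2: Decoding with the Test Batch}

Agent~1 predicts the history by imitating~\eqref{eq:fire} on its own data. A \emph{guess} is a triple $(\lambda,w,\tilde\nu)$. The numbers $\lambda\in(2^{-j-1},2^{-j}]$ and $w\in[0,1]$ are multiples of $1/n$, and stand for the fractions of the batch drawn from $P_a$ and $P_1$. The measure $\tilde\nu$ stands for the novelties. It puts mass $S/m$ on each of $m=\lceil16\Lambda^5/\kappa^2\rceil$ points of $\cX$, with repetitions allowed, for an integer $0\le S\le s$. Scales with no possible $\lambda$ are skipped.

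Given a guess, put $b=\beta/\lambda\le4\Lambda^2/r$ and
\[
z_t=C_1\Lambda^2b^2\big(T(g_t)+\mu_1(g_t)+\Lambda\big),
\]
with $C_1$ a large absolute constant. Let step $t$ fire with log-odds
\begin{equation}\label{eq:guess}
\sigma_tb\,(T-\tilde\nu-w\mu_1)(g_t)-\beta c_t-\sqrt{z_t}-z_t .
\end{equation}
This defines a law on histories. Let $q$ be the average of these laws over all guesses.

The last two terms in~\eqref{eq:guess} keep sampling error from inflating a firing probability. This matters because the number of steps is proportional to $|\cC|$.

\begin{lemma}[Predictability]\label{lem:ratio}
Let Assumptions~\ref{as:null} and~\ref{as:visit} hold. Suppose that $a$ is the visiting population and that its fraction of the batch lies in $(2^{-j-1},2^{-j}]$. Then whp the history at scale $j$ satisfies
\[
\ln\frac{p(\omega)}{q(\omega)}\le\rho:=C_2\kappa^{-2}\Lambda^8\Big(1+\frac n{s^2}\Big),
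\]
where $C_2$ is an absolute constant.
\end{lemma}

The proof is in Appendix~\ref{app:ratio}.

\smallskip
\noindent{\bf Transmission.} For each $(a,j)$, the public coins supply independent standard exponential variables $E_\omega$, one per history, and a uniformly random hash function with $\lceil2\rho+4\Lambda\rceil$ output bits. Agent $a$ selects the history that minimizes $E_\omega/p(\omega)$ and sends its hash. The selected history has law $p$, and the minimum is standard exponential.

Agent~1 looks for a matching hash in the set
\[
\{\omega:E_\omega\le\Lambda e^\rho q(\omega)\}.
\]
If it finds one, it has \emph{decoded} $(a,j)$. It then lets $\cL$ consist of the regions with $\mu_1(h)\le2r$ and with $D_{a,j}(h)\le7\cdot2^jr$ for every decoded pair.

\subsection{Step 3: Clearing a Region with All Agents}

Agent~1 first collects a set $U$ of suspect test points, initially empty. While some $h\in\cL$ contains more than $150r$ test points outside $U$, it adds those points to $U$.

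Let $k=\lceil\Lambda/\kappa\rceil$, $\xi=1/(6k)$, $n_i=2^{-i}n$ and $A_0=\cX$. In round $i=0,1,\dots$, each agent publishes a small synthetic measure $\tilde\mu_a$ such that
\begin{equation}\label{eq:syn}
|\tilde\mu_a(h)-\mu_a(h\cap A_i)|\le\xi n_i\quad\text{for all }h\in\cC .
\end{equation}
A region $h\in\cC$ is \emph{cleared} if $\tilde\mu_a(h)\le2r+\xi n_i$ for all $a$. If no region is cleared, the rounds end with $A=\emptyset$. Otherwise there are two cases.
\begin{itemize}
\item If $\xi n_i>2r$, agent~1 publishes $k$ cleared regions, chosen greedily to cover the suspects in $A_i$. The set $A_{i+1}$ is the intersection of their union with $A_i$.
\item If $\xi n_i\le2r$, agent~1 takes a cleared region $h$ covering the most suspects in $A_i$. The rounds end with $A=A_i\cap h$.
\end{itemize}
Agent~1 rejects the test points in $A$ if $T(A)\ge52r/\alpha$, and rejects nothing otherwise.

\begin{lemma}[From a Screen to Discoveries]\label{lem:clear}
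Step~3 costs at most $C\kappa^{-2}\Lambda^5$. Under Assumption~\ref{as:null}, the following hold whp, for all lists $\cL$ at once. First, $\mathsf V\le\alpha\mathsf R/2$. Second, if $\cL$ is a screen and there are at most $s$ novelties, then at least $\nu(h)-\eta s$ novelties are rejected, for every admissible $h$.
\end{lemma}

The proof is in Appendix~\ref{app:clear}.

\subsection{Theoretical Guarantees}

The achievability result is stronger than Definition~\ref{def:cost} requires. The benchmark region may miss some novelties and may have positive null mass.

\begin{theorem}[Achievability]\label{thm:up}
For every finite class $\cC$ and every $K\ge2$, there is a protocol of cost at most
\[
C\kappa^{-2}\Lambda^9\Big(1+\min\Big\{L^\star,\frac n{s^2}\Big\}\Big)
\]
that has $\mathrm{FDR}\le\alpha$ under Assumption~\ref{as:null}. If Assumption~\ref{as:visit} also holds, then with probability at least $1-\delta$ the number of rejected novelties is at least $\nu(h)-\eta s$ for every $h\in\cC$ with $\max_aP_a(h)\le\kappa s/n$.
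\end{theorem}

\begin{IEEEproof}
If $L^\star\le n/s^2$, obtain $\cL$ from Lemma~\ref{lem:sub}. Otherwise obtain it from Steps~1 and~2, at cost $J\lceil2\rho+4\Lambda\rceil$. Then run Step~3. Lemma~\ref{lem:clear} gives $\mathrm{FDR}\le\alpha/2+\delta\le\alpha$. It also gives the power claim, provided Step~2 yields a screen whp. We now check this.

The search set has expected size at most $\Lambda e^\rho$, and the hash is independent of it. Hence a wrong history matches with probability at most $e^{-\Lambda}$. So whp every decoded model is correct and satisfies~\eqref{eq:acc}.

By Bernstein's inequality~\eqref{eq:bern}, whp every admissible $h$ has $\mu_a(h)\le2r$ for all $a$. Then~\eqref{eq:acc} puts $h$ in $\cL$.

If the batch has visitors, let $(a,j)$ be as in Lemma~\ref{lem:ratio}. Whp the selected history satisfies $E_\omega\le\Lambda p(\omega)\le\Lambda e^\rho q(\omega)$, so this pair is decoded. Every $h\in\cL$ then has $\mu_a(h)\le17\cdot2^jr$ and $\mu_1(h)\le2r$. By~\eqref{eq:bern}, the mean of $V(h)$ is at most
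\[
2^{-j}nP_a(h)+nP_1(h)\le38r+8\Lambda\le46r,
\]
and so $V(h)\le75r$. If there are no visitors, only the term with $P_1$ is present.
\end{IEEEproof}

\begin{theorem}[Converse]\label{thm:low}
For every finite class $\cC$ and every $K\ge2$, a successful protocol with any number of rounds has cost at least
\[
\frac1{6000}\min\Big\{L^\star,\frac n{s^2}\Big\}-1 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:low}. Combining the two bounds gives the main result.

\begin{theorem}[Optimal Communication Rate]\label{thm:main}
Take $\eta=1/16$ and $\delta=\alpha/2$, and assume~\eqref{eq:size}. For every finite class $\cC$ and every $K\ge2$,
\[
c\;\le\;\frac{1+B^\star}{1+\min\{L^\star,\,n/s^2\}}\;\le\;C\alpha^{-2}\Lambda^9 .
\]
\end{theorem}

\begin{IEEEproof}
With at least $s/2$ novelties, all in an admissible region, Theorem~\ref{thm:up} gives power at least $(1-2\eta)(1-\delta)\ge49/64>3/4$. The lower bound follows from Theorem~\ref{thm:low} and $B^\star\ge0$.
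\end{IEEEproof}

\begin{remark}[One Batch per Agent]\label{rem:global}
The hashes do not depend on the receiver, so each agent sends them once. Step~3 is run for each batch, which adds $CK\kappa^{-2}\Lambda^5$ to the cost. With probability at least $1-\delta$, all $K$ batches satisfy $\mathsf V\le\alpha\mathsf R/2$. Summing over batches shows that the global FDR of~\cite{lx} is at most $\alpha$.
\end{remark}

\begin{remark}[Limitations]
When one batch mixes two or more visiting populations, FDR control still holds, but we have not determined the optimal cost for every class. Lemmas~\ref{lem:sub} and~\ref{lem:sketch} match the converse if $K$ and $\Gamma$ are polylogarithmic. In general the cost lies between $\min\{L^\star,n/s^2\}$ and $\min\{L^\star,n/s\}$, up to logarithms.

The protocol uses exhaustive search, and the power of $\Lambda$ is not optimized. Differential privacy serves only as a proof tool. We make no privacy claim for the messages.
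\end{remark}

\section{Examples}

Table~\ref{tab:cost} collects the bounds. For halfspaces on $\{0,1\}^d$ we have $\ln|\cC|=O(d^2)$, and $L^\star=2^d$ because each vertex can be cut off. Fix $K$ and $\alpha$, and take $n=2^d$ and $s=\sqrt n$. Model exchange then needs $\Omega(\sqrt n)$ bits, while Theorem~\ref{thm:up} uses $(\log n)^{O(1)}$.

The same figures hold for affine subspaces of $\mathbb F_2^d$. This class contains all parities. Since a Hadamard matrix of order $n$ has factorization norm $\sqrt n$, it has $\Gamma^2=\Omega(n)$. Here the new bound is exponentially smaller than those of all three baselines.

\begin{table}[ht]
\centering
\caption{Bits per Agent, up to Polylogarithmic Factors}
\label{tab:cost}
\footnotesize
\begin{tabular}{lll}
\hline
\textbf{Method}&\textbf{Cost}&\textbf{Visiting populations}\\
\hline
Model exchange&$\gtrsim\min\{L^\star,n/s\}$&one\\
Pooled subsample&$\lesssim1+\min\{L^\star,n/s\}$&any number\\
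Linear sketch&$\lesssim K\Gamma^2(1+n/s^2)$&any number\\
Theorem~\ref{thm:up}&$\lesssim1+\min\{L^\star,n/s^2\}$&one\\
Every protocol&$\gtrsim\min\{L^\star,n/s^2\}$&one\\
\hline
\end{tabular}
\end{table}

\begin{thebibliography}{99}
\bibitem{bh} Y. Benjamini and Y. Hochberg, ``Controlling the false discovery rate: a practical and powerful approach to multiple testing,'' \emph{J. R. Stat. Soc. B}, 1995.
\bibitem{bates} S. Bates, E. Cand\`es, L. Lei, Y. Romano, and M. Sesia, ``Testing for outliers with conformal p-values,'' \emph{Ann. Statist.}, 2023.
\bibitem{ada} A. Marandon, L. Lei, D. Mary, and E. Roquain, ``Adaptive novelty detection with false discovery rate guarantee,'' \emph{Ann. Statist.}, 2024.
\bibitem{lx} K. Loh and Y. Xiang, ``Decentralized conformal novelty detection via quantized model exchange,'' arXiv preprint, May 2026.
\bibitem{qute} A. Ramdas, J. Chen, M. Wainwright, and M. Jordan, ``QuTE: decentralized multiple testing on sensor networks with false discovery rate control,'' \emph{CDC}, 2017.
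\bibitem{pour} M. Pournaderi, ``Finite-sample FDR control for greedy aggregation over networks,'' arXiv:2609.14170, 2026.
\bibitem{dubey} P. Dubey and X. Huo, ``Federated multiple testing with quantized p-values under family-wise error control,'' arXiv:2609.19708, 2026.
\bibitem{svw} J. Steinhardt, G. Valiant, and S. Wager, ``Memory, communication, and statistical queries,'' \emph{COLT}, 2016.
\bibitem{klmy} D. Kane, R. Livni, S. Moran, and A. Yehudayoff, ``On communication complexity of classification problems,'' \emph{COLT}, 2019.
\bibitem{amn} A. Andoni, T. Malkin, and N. S. Nosatzki, ``Two party distribution testing: communication and security,'' arXiv:1811.04065, 2018.
\bibitem{ccf} M. Charikar, K. Chen, and M. Farach-Colton, ``Finding frequent items in data streams,'' \emph{ICALP}, 2002.
\bibitem{prem} B. Ghazi, C. Guzm\'an, P. Kamath, A. Knop, R. Kumar, P. Manurangsi, and S. Sachdeva, ``PREM: privately answering statistical queries with relative error,'' arXiv:2502.14809, 2025.
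\bibitem{hr} M. Hardt and G. Rothblum, ``A multiplicative weights mechanism for privacy-preserving data analysis,'' \emph{FOCS}, 2010.
\bibitem{kms} H. Kaplan, Y. Mansour, and U. Stemmer, ``The sparse vector technique, revisited,'' \emph{COLT}, 2021.
\bibitem{dwork} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, ``Preserving statistical validity in adaptive data analysis,'' \emph{STOC}, 2015.
\bibitem{fs} V. Feldman and T. Steinke, ``Generalization for adaptively-chosen estimators via stable median,'' \emph{COLT}, 2017.
\bibitem{br} M. Braverman and A. Rao, ``Information equals amortized communication,'' arXiv:1106.3595, 2011.
\bibitem{la} C. T. Li and V. Anantharam, ``A unified framework for one-shot achievability via the Poisson matching lemma,'' \emph{IEEE Trans. Inf. Theory}, 2021.
\bibitem{bjks} Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, ``An information statistics approach to data stream and communication complexity,'' \emph{J. Comput. Syst. Sci.}, 2004.
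\bibitem{bun} M. Bun \emph{et al.}, ``Stability is stable: connections between replicability, privacy, and adaptive generalization,'' \emph{STOC}, 2023.
\bibitem{hy} S. Hanneke and L. Yang, ``Minimax analysis of active learning,'' \emph{J. Mach. Learn. Res.}, 2015.
\bibitem{sarlos} T. Sarl\'os, ``Improved approximation algorithms for large matrices via random projections,'' \emph{FOCS}, 2006.
\bibitem{versh} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge Univ. Press, 2018.
\end{thebibliography}

\onecolumn
\appendices
\numberwithin{equation}{section}

\section{Mathematical Preliminaries}

\noindent{\bf Concentration.} Let $Z$ be a sum of independent indicators with mean $x$, and let $u\ge1$. By Bernstein's inequality, with probability at least $1-2e^{-u}$,
\begin{equation}\label{eq:bern}
|Z-x|\le\sqrt{2ux}+u,\qquad\text{and hence}\qquad Z\le\tfrac32x+2u,\qquad x\le2Z+4u .
\end{equation}
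We take $u=\Lambda$ unless stated otherwise. A run of Step~1 has at most $2|\cC|nJ$ steps. For large $C_0$, a union bound over agents, scales, steps, regions and points therefore involves at most $e^{\Lambda/2}$ events.

\smallskip
\noindent{\bf Sparse approximation.} Let $\theta$ be a measure on $\cX$ of mass $S$, and fix at most $e^{\Lambda}$ sets. If $m\ge\Lambda/\zeta^2$, there is a measure $\tilde\theta$, made of $m$ atoms of mass $S/m$, such that
\begin{equation}\label{eq:sparse}
|\tilde\theta(g)-\theta(g)|\le\zeta S\quad\text{for each of these sets }g .
\end{equation}
Indeed, if the atoms are drawn independently from $\theta/S$, Hoeffding's inequality bounds the failure probability for one set by $2e^{-2\Lambda}$.

\smallskip
\noindent{\bf Bernoulli likelihoods.} For a probability $p$ and $F\in\{0,1\}$, write $p[F]=p^F(1-p)^{1-F}$. Let $p=\varphi(l)$ and $p'=\varphi(l-u)$. Then
\begin{align}
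\ln\frac{p[F]}{p'[F]}&\le|u|\,(F+3p)&&\text{if }|u|\le1,\label{eq:lip}\\
\E_{F\sim\mathrm{Bern}(p)}\Big[\frac{p[F]}{p'[F]}\,e^{-F\min\{u,u^2\}}\Big]&\le1&&\text{if }u\ge0.\label{eq:quad}
\end{align}

For~\eqref{eq:lip}, the derivative of $\ln\varphi$ lies in $[0,1]$. The derivative of $\ln(1-\varphi)$ is $-\varphi$, and $\varphi\le3p$ within distance $1$ of $l$.

For~\eqref{eq:quad}, put $Z=1-p+pe^{-u}$, so that $p[F]/p'[F]=Ze^{uF}$. The function $u-\ln(2-e^{-u})$ vanishes at $0$. Its derivative is $2(1-e^{-u})/(2-e^{-u})\le\min\{1,2u\}$, so the function is at most $\min\{u,u^2\}$. The expectation is therefore at most $Z\big(1-p+p(2-e^{-u})\big)=Z(2-Z)\le1$.

\smallskip
\noindent{\bf Hellinger distance.} Let $\mathsf h^2(P,Q)=1-\sum_y\sqrt{P(y)Q(y)}$. We use three facts from~\cite{bjks}.
\begin{enumerate}
\item $\mathsf h$ is a metric, and total variation distance is at most $\sqrt2\,\mathsf h$.
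\item If a fair bit selects $P$ or $Q$, a draw from the selected law carries at least $\mathsf h^2(P,Q)$ bits of information about that bit.
\item If four laws factor as $\Pi_{ij}(y)=f_i(y)f'_j(y)$, then $\mathsf h(\Pi_{01},\Pi_{10})=\mathsf h(\Pi_{00},\Pi_{11})$.
\end{enumerate}

\section{Proof of Lemma~\ref{lem:fit}}\label{app:fit}

\begin{IEEEproof}
Call $\sigma_t\mu(g_t)-c_t$ the \emph{margin} of step $t$. Since $\beta\tau/2=\Lambda$, whp every step with margin at least $\tau/2$ fires, and no step with margin at most $-\tau/2$ fires. We work on this event.

Within level $\ell$, consider the potential
\[
\Phi=\sum_{x\in W_\ell}\Big(\mu(x)\ln\frac{\mu(x)}{D(x)}-\mu(x)+D(x)\Big)\ge0 .
\]
Its initial value $\Phi_0$ is at most $\mu(W_\ell)\ln(n|\cX|)-\mu(W_\ell)+1$. Thus $\Phi_0\le n\Lambda/12$ always, and $\Phi_0\le\Lambda\mu(W_\ell)/12$ if $\mu(W_\ell)\ge1$.

A firing step changes $\Phi$ by $-\sigma_t\mu(g_t)/2+(e^{\sigma_t/2}-1)D(g_t)$.
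\begin{itemize}
\item If $\sigma_t=+1$, then $\mu(g_t)>2D(g_t)+\tau/2$, and the change is at most $-0.17\mu(g_t)$.
\item If $\sigma_t=-1$, then $D(g_t)>2\mu(g_t)+\tau$, and the change is at most $-0.28\mu(g_t)-0.39\tau$.
\end{itemize}
In both cases $\Phi$ falls by at least $\max\{\mu(g_t)/6,\tau/12\}$.

Hence at most $n\Lambda/\tau$ steps fire in a level. By~\eqref{eq:size}, $\tau>\Lambda^2$, so fewer than $n$ steps fire in the whole run. In particular, each level ends with a pass in which nothing fires.

Each point of $W_{\ell+1}$ was updated $\Lambda$ times in level $\ell$. Summing over the firing steps of that level gives
\[
\Lambda\mu(W_{\ell+1})\le\sum_{t:F_t=1}\mu(g_t)\le6\Phi_0 .
\]
Therefore $\mu(W_{\ell+1})\le\mu(W_\ell)/2$. Since $\mu$ takes integer values, $\mu(W_{J+1})=0$.

In the last pass of level $\ell$, all margins are below $\tau/2$. For $g=h\cap(W_\ell\setminus W_{\ell+1})$ this gives $\mu(g)\le2D(g)+3\tau$ and $D(g)\le2\mu(g)+3\tau$. Summing over levels and using $J\tau\le2^jr$ proves~\eqref{eq:acc}.
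\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:ratio}}\label{app:ratio}

Write $P=P_a$, and let $Y=(Y_1,\dots,Y_n)$ be the reference sample of agent $a$. Put $g_t=\emptyset$ after the run has ended. Define the \emph{load} of a point by
\[
\mathrm{ld}(x)=\sum_{t:\,x\in g_t}(F_t+3p_t).
\]
We first show that loads are small, and that the sets $g_t$ consequently do not overfit $Y$.

\begin{lemma}\label{lem:gen}
For every $Y$ and $x$, we have $\Pp(\mathrm{ld}(x)>13\Lambda^2\mid Y)\le e^{-\Lambda^2}$. Moreover, whp, for all $t$,
\begin{equation}\label{eq:gen}
|\mu(g_t)-nP(g_t)|\le C\Big(\beta\Lambda^2\,nP(g_t)+\sqrt{\Lambda\,nP(g_t)}+\Lambda\Big).
\end{equation}
\end{lemma}

\begin{IEEEproof}
\emph{Load.} Given the past, $\E e^{-F_t}\le e^{-p_t/2}$. Hence $\exp\sum_{t:x\in g_t}(p_t/2-F_t)$ has mean at most $1$. Since $\sum_{t:x\in g_t}F_t\le\Lambda^2$, Markov's inequality shows that $\sum_{t:x\in g_t}p_t>4\Lambda^2$ has probability at most $e^{-\Lambda^2}$. This proves the first claim.

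\emph{Stability.} Let $Y'$ be obtained from $Y$ by replacing one point $x$ with $x'$. Along a fixed history, the log-odds of step $t$ change by at most $\beta\le1$. They change only if $g_t$ contains $x$ or $x'$. By~\eqref{eq:lip},
\[
\ln\frac{p_Y(\omega)}{p_{Y'}(\omega)}\le\beta\big(\mathrm{ld}(x)+\mathrm{ld}(x')\big),
\]
with loads computed under $Y$. Put $\epsilon=26\beta\Lambda^2$ and $\delta_0=2e^{-\Lambda^2}$. By~\eqref{eq:size}, $\epsilon\le1$. For every function $f$ of the history with values in $[0,1]$, the first claim now gives
\begin{equation}\label{eq:dp}
\E_Yf\le e^\epsilon\,\E_{Y'}f+\delta_0 .
\end{equation}
The same holds with $Y$ and $Y'$ exchanged.

\emph{Resampling one point.} Fix $t$. Write $g=g_t$, $M=nP(g)$, $Z=\mu(g)$ and $Z_{-i}=Z-\one\{Y_i\in g\}$. Let $Y'$ replace $Y_i$ by an independent draw from $P$. A run on $Y'$ is independent of $Y_i$. So for any $f=f(\omega,Z_{-i})\in[0,1]$, applying~\eqref{eq:dp} to $\one\{Y_i\in g\}f$ and averaging gives
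\begin{equation}\label{eq:swap}
\E[\one\{Y_i\in g\}f]\le e^\epsilon\E[P(g)f]+\delta_0,
\qquad
\E[P(g)f]\le e^\epsilon\E[\one\{Y_i\in g\}f]+\delta_0 .
\end{equation}

\emph{Upper tail.} For an integer $y\ge0$, let $G_y=\{\lceil e^\epsilon M\rceil=y\}$ and $u_y=\lceil2\sqrt{\Lambda y}+4\Lambda\rceil$. Use the first inequality of~\eqref{eq:swap} with $f=\one\{Z_{-i}\ge k\}\one_{G_y}$, and sum over $i$. This yields
\[
(k+1)\,\Pp(Z\ge k+1,\,G_y)\le y\,\Pp(Z\ge k,\,G_y)+n\delta_0 .
\]
Iterate from $k=y$. Since $Z\le n$, at most $n$ iterations are needed, and
\[
\Pp(Z\ge y+u_y,\,G_y)\le\Pp(G_y)\prod_{i=1}^{u_y}\frac y{y+i}+n^2\delta_0\le e^{-\Lambda}\,\Pp(G_y)+n^2\delta_0 .
\]
Here the product is at most $\exp(-u_y^2/(2(y+u_y)))\le e^{-\Lambda}$.

\emph{Lower tail.} Let $G'_y=\{\lfloor e^{-\epsilon}M\rfloor=y\}$. The second inequality of~\eqref{eq:swap}, with $f=\one\{Z_{-i}\le k-1\}\one_{G'_y}$, yields
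\[
y\,\Pp(Z\le k-1,\,G'_y)\le k\,\Pp(Z\le k,\,G'_y)+n\delta_0 .
\]
If $y\ge u_y$, iterating downward from $k=y$ gives
\[
\Pp(Z\le y-u_y,\,G'_y)\le e^{-u_y(u_y-1)/(2y)}\,\Pp(G'_y)+n^2\delta_0\le e^{-\Lambda}\,\Pp(G'_y)+n^2\delta_0 .
\]
If $y<u_y$, the event is empty.

In both tails only $y\le n$ contributes. Summing over $y$ shows that $|Z-M|\le C(\epsilon M+\sqrt{\Lambda M}+\Lambda)$, except with probability $Ce^{-\Lambda}$. A union bound over $t$ proves~\eqref{eq:gen}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:ratio}]
Let $\lambda$ and $w$ be the true fractions of the batch drawn from $P_a$ and $P_1$. Let $N_a$ and $N_1$ count these test points, so that $T-\nu=N_a+N_1$. Put
\[
v_t=T(g_t)+\mu_1(g_t)+\Lambda,\qquad M_t=nP(g_t).
\]
Let $p_t^\circ$ be the firing probability given by~\eqref{eq:guess} with the true $\lambda,w$ and with $\nu$ in place of $\tilde\nu$. Let $p^\circ$ be the resulting law of histories. We compare $p$ with $p^\circ$, and then $p^\circ$ with $q$.

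\emph{Error in the log-odds.} The null test points and the reference sample of agent~1 are independent of $(Y,\omega)$. Thus~\eqref{eq:bern} applies to their counts in each $g_t$. Whp the means of $N_a(g_t)$, $N_1(g_t)$ and $\mu_1(g_t)$ are all at most $4v_t$. Since $N_1(g_t)$ and $w\mu_1(g_t)$ have the same mean,
\[
\lambda M_t\le4v_t,\qquad\big|(N_a+N_1-w\mu_1)(g_t)-\lambda M_t\big|\le C\sqrt{\Lambda v_t}.
\]
Combine this with~\eqref{eq:gen}, using $\beta=b\lambda$, $\lambda\le1$ and $v_t\ge\Lambda$. For $C_1$ large enough, whp for all $t$,
\[
\big|\beta\mu(g_t)-b\,(T-\nu-w\mu_1)(g_t)\big|\le C\big(b\sqrt{\Lambda v_t}+\Lambda^2b^2v_t\big)\le\sqrt{z_t}+z_t .
\]
Let $u_t$ be the log-odds of $p_t$ minus the log-odds of $p_t^\circ$. It follows that $0\le u_t\le2(\sqrt{z_t}+z_t)$. Treating $z_t\le1$ and $z_t>1$ separately, we get
\begin{equation}\label{eq:gap}
p_t^\circ\le p_t,\qquad\min\{u_t,u_t^2\}\le16z_t .
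\end{equation}

\emph{Cost of sampling noise.} Condition on all the data, including the novelties. The history still has law $p$, and $u_t$ is determined by the steps before $t$. By~\eqref{eq:quad}, the product
\[
\prod_{t:\,u_t\ge0}\frac{p_t[F_t]}{p_t^\circ[F_t]}\,e^{-F_t\min\{u_t,u_t^2\}}
\]
has mean at most $1$. So it is at most $e^\Lambda$ whp.

Every point lies in at most $\Lambda^2$ firing sets, and at most $n$ steps fire by Lemma~\ref{lem:fit}. Hence $\sum_tF_tv_t\le3n\Lambda^2$. Together with~\eqref{eq:gap} and $b\le4\Lambda^2/r$, this gives, whp,
\begin{equation}\label{eq:noise}
\ln\frac{p(\omega)}{p^\circ(\omega)}\le\Lambda+16\sum_tF_tz_t\le\Lambda+48C_1\Lambda^4b^2n\le\Lambda+C\Lambda^8\frac n{r^2}.
\end{equation}

\emph{Cost of the novelties.} Now fix the realized history. Since $m\ge(bs)^2\Lambda$, \eqref{eq:sparse} provides a guess $(\lambda,w,\tilde\nu)$ with $b\,|\nu(g_t)-\tilde\nu(g_t)|\le1$ for every $t$. Let $\tilde q$ be its law. The log-odds of $p^\circ$ and $\tilde q$ differ at step $t$ by at most $\min\{1,\,b(\nu+\tilde\nu)(g_t)\}$.

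By Lemma~\ref{lem:gen}, whp all loads are at most $13\Lambda^2$. Using~\eqref{eq:lip} and $p_t^\circ\le p_t$, we obtain
\begin{equation}\label{eq:nov}
\ln\frac{p^\circ(\omega)}{\tilde q(\omega)}\le b\sum_t(\nu+\tilde\nu)(g_t)\,(F_t+3p_t)=b\sum_x(\nu+\tilde\nu)(x)\,\mathrm{ld}(x)\le26\,bs\Lambda^2\le\frac{C\Lambda^4}{\kappa}.
\end{equation}

\emph{Cost of the guess.} This guess depends on $\omega$. That causes no difficulty, because~\eqref{eq:nov} is a pointwise inequality and $q$ averages over all guesses. There are at most $(n+1)^3|\cX|^m$ of them, so
\[
\ln\frac{\tilde q(\omega)}{q(\omega)}\le3\ln(n+1)+m\ln|\cX|\le\frac{C\Lambda^6}{\kappa^2}.
\]
Adding this to~\eqref{eq:noise} and~\eqref{eq:nov}, with $r=\kappa s$, proves the lemma.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:clear}}\label{app:clear}

\begin{IEEEproof}
\emph{Reference counts and cost.} We show by induction that $\mu_a(A_i)\le n_i$ for all $a$, whatever the data and the list. This is true for $i=0$.

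Given the claim for $i$, \eqref{eq:sparse} provides a measure satisfying~\eqref{eq:syn}. It is described by one count and $\lceil\Lambda/\xi^2\rceil$ points of $\cX$. A cleared region has $\mu_a(h\cap A_i)\le2r+2\xi n_i$. If $\xi n_i>2r$, then $\mu_a(A_{i+1})\le3k\xi n_i=n_{i+1}$, which completes the induction. In the last round $\xi n_i\le2r$ or $A=\emptyset$, so
\begin{equation}\label{eq:six}
\mu_a(A)\le6r\quad\text{for all }a .
\end{equation}
There are at most $J$ rounds, since $n_{J-1}\le1$. Each costs at most $C\Lambda^2/\xi^2\le C\Lambda^4/\kappa^2$ bits per agent.

\emph{False rejections.} The set $A$ is an intersection of at most $J$ unions of at most $k$ regions. These sets form a fixed family whose size has logarithm at most $2\Lambda^3/\kappa$. By~\eqref{eq:size}, this is at most $r-\Lambda$.

So whp~\eqref{eq:bern} holds with $u=r$ for all the counts $\mu_a$ and $V$ on all sets of this family. Then~\eqref{eq:six} gives $\max_anP_a(A)\le16r$. The mean null count of any fixed set is at most $n$ times its largest probability under $P_1,\dots,P_K$. Hence $V(A)\le26r$. Rejections occur only when $T(A)\ge52r/\alpha$, so $\mathsf V\le\alpha\mathsf R/2$.

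\emph{True rejections.} Let $\cL$ be a screen. Each group added to $U$ has more than $150r$ points, of which at most $75r$ are null. Therefore $|U|\le2s$.

Let $h$ be admissible. It belongs to $\cL$, so at most $150r$ of its test points lie outside $U$. Whp $\mu_a(h)\le2r$ for all $a$ and all admissible $h$, so $h$ is cleared in every round.

The gains of successive greedy choices do not increase, and they sum to at most $|U|$. Thus each nonfinal round loses at most $|U|/k$ of the suspects in $h$. The final choice covers at least as many remaining suspects as $h$ does. Consequently
\[
T(A)\ge T(h)-150r-2sJ/k\ge\nu(h)-152r .
\]
If the points of $A$ are rejected, at least $\nu(h)-178r$ of them are novelties. If they are not rejected, then $\nu(h)\le152r+52r/\alpha$. In both cases the number of rejected novelties is at least $\nu(h)-204r/\alpha\ge\nu(h)-\eta s$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:low}}\label{app:low}

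\begin{IEEEproof}
Consider a successful protocol of cost $B$. Let $L=\min\{L^\star-1,\lfloor n/(12s^2)\rfloor\}$. We may assume $L\ge1$, since otherwise the bound is trivial. Take points $x_0,\dots,x_L$ from the definition of $L^\star$.

Give agents $3,\dots,K$ the point mass at $x_0$, and treat their coins as public. Their messages then carry no information. Let agent~1 append one bit saying whether it rejects anything. Given the public coins, the resulting transcript $\Pi$ has entropy at most $2B+1$ bits.

\emph{Instances.} Each cell $i\in\{1,\dots,L\}$ has two bits $(e_i,o_i)$. If $e_i=1$, population~2 occupies the cell. If $o_i=0$, population~1 masks the cell with a large mass. Put $u=3s$ and $v=u^2$, and use the following Poisson intensities.
\[
\begin{array}{l|ccc}
&x_0&x_i\text{ with }o_i=0&x_i\text{ with }o_i=1\\ \hline
\text{reference of agent 2}&2n&e_iu&e_iu\\
\text{reference of agent 1}&2n&v&0\\
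\text{test batch}&4n&v+e_iu&u
\end{array}
\]
For each row, draw independent Poisson counts and keep $n$ of the points, chosen uniformly and in random order. Each row has at least $n$ points except with probability $e^{-n/4}$; if it does not, pad it with $x_0$. Given enough points, the kept ones are i.i.d.\ from the normalized row. Let $P_2$ and $P_1$ be the first two normalized rows.

If no cell has $(e_i,o_i)=(0,1)$, the third row is the sum of the first two, and every test point is null. The FDR then equals the probability of any rejection. So the last bit of $\Pi$ is $1$ with probability at most $0.3$.

If exactly one cell has $(e_i,o_i)=(0,1)$, regard the test points at $x_i$ as novelties. The region isolating $x_i$ has mass zero under every $P_a$. Since $L(u+v)\le n$, the third row sums to a number in $[4n,5n]$. The number of novelties is thus binomial with mean in $[0.6s,0.75s]$. By~\eqref{eq:size}, it lies in $[s/2,s]$ with probability at least $0.99$. Conditioning on the population labels gives an instance covered by Definition~\ref{def:cost}. So the last bit is $1$ with probability at least $0.7$.

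\emph{Decoupling the agents.} The test count in a masked cell depends on $e_i$, but only weakly. We have $\mathrm{KL}(\mathrm{Poi}(v)\,\|\,\mathrm{Poi}(v+u))\le u^2/(2v)=1/2$. By Pinsker's inequality, these two laws are within total variation distance $1/2$. Hence there are laws $\psi,\psi_0,\psi_1$ with
\[
\mathrm{Poi}(v+eu)=\tfrac12\psi+\tfrac12\psi_e,\qquad e\in\{0,1\}.
\]

Generate the cells independently, each with two fair coins.
\begin{itemize}
\item The first coin chooses between ``$o_i=0$ with $e_i$ uniform'' and ``$e_i=1$ with $o_i$ uniform.''
\item The second coin decides whether the cell is \emph{exposed}. The test count of a masked cell is drawn from $\psi_{e_i}$ if the cell is exposed, and from $\psi$ otherwise.
\end{itemize}
Given the bits $(e_i,o_i)$, the counts have the laws in the table.

Let $S_i$ consist of the two coins, together with $(e_i,o_i)$ if the cell is exposed. Let $S$ consist of $S_1,\dots,S_L$ and the public coins. Given $S$, the data of the two agents are independent, and so are the pairs $(e_i,o_i)$. Therefore
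\[
\sum_{i=1}^LI(e_i,o_i;\Pi\mid S)\le H(\Pi\mid S)\le2B+1 .
\]
Fix a cell $i$ whose term $I_i$ is at most $(2B+1)/L$.

\emph{One cell.} Let $S_{-i}$ be $S$ without $S_i$. Given $S_{-i}$, let $\Pi_{eo}$ be the law of the transcript when cell $i$ is unexposed and has bits $(e,o)$. The agents' data are then independent, with those of agent~2 depending only on $e$ and those of agent~1 only on $o$. So these four laws factor as in the third Hellinger fact. The triangle inequality gives
\[
\mathsf h(\Pi_{01},\Pi_{11})\le\mathsf h(\Pi_{00},\Pi_{11})+\mathsf h(\Pi_{10},\Pi_{11})\le\mathsf h(\Pi_{00},\Pi_{10})+2\,\mathsf h(\Pi_{10},\Pi_{11}).
\]
Each of the two unexposed values of $S_i$ has probability $1/4$. The second Hellinger fact and the Cauchy--Schwarz inequality give
\[
I_i\ge\tfrac14\,\E\big[\mathsf h^2(\Pi_{00},\Pi_{10})+\mathsf h^2(\Pi_{10},\Pi_{11})\big]\ge\tfrac1{20}\,\E\,\mathsf h^2(\Pi_{01},\Pi_{11}),
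\]
with expectations over $S_{-i}$.

Exposure has no effect when $o_i=1$. After averaging over $S_{-i}$, the law $\Pi_{01}$ therefore comes from instances with exactly one novel cell, and $\Pi_{11}$ from instances with none. The last bit separates them by at least $0.4$. By the first Hellinger fact and Jensen's inequality, $\E\,\mathsf h^2(\Pi_{01},\Pi_{11})\ge0.08$.

Thus $2B+1\ge L/250$. Since $L\ge\frac1{12}\min\{L^\star,n/s^2\}-1$, the theorem follows.
\end{IEEEproof}

\section{Proofs for the Baselines}\label{app:base}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:me}]
Let $B$ be the cost and $L=\min\{\lfloor(L^\star-1)/2\rfloor,\lfloor n/s\rfloor\}$. We may assume $L\ge9$. Take points $x_0,\dots,x_{2L}$ from the definition of $L^\star$. Choose a uniform $L$-subset $S$ of $\{1,\dots,2L\}$ and a uniform $I\in S$.

Draw the test points independently from the law with mass $3s/(4n)$ at each $x_i$, $i\in S$, and the rest at $x_0$. The points at $x_I$ are the novelties. Let $P_2$ be this law conditioned on avoiding $x_I$, and let every other $P_a$ be the point mass at $x_0$.

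By~\eqref{eq:size}, all $L$ cell counts lie in $[s/2,s]$ with probability at least $0.99$. On this event, rejecting eight null cells makes the false discovery proportion at least $4/5$. By FDR control, this has probability at most $5/16$. By the power requirement, with probability at least $0.4$, cell $I$ is rejected together with at most seven other cells of $S$.

In that case $I$ ranks among the top eight cells of $S$ under $F^{(2)}$ or under $\max_{a\ne2}F^{(a)}$, with ties broken by index. The latter score is independent of $I$ given $S$, so it does this with probability at most $8/L$.

Now order all $2L$ cells by $F^{(2)}$. Let $N$ be the position of the eighth element of $S\setminus\{I\}$. For a fixed order, Hoeffding's inequality for sampling without replacement gives $\Pp(N>t)\le e^{-ct}$ for $t\ge C$. Given the public coins, there are at most $2^{B+1}$ possible orders. A union bound yields $\E N\le C(B+1)$.

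Given $S\setminus\{I\}$ and the message, $I$ is uniform on the remaining $L+1$ cells. So it ranks in the top eight of $S$ with probability at most $\E N/(L+1)$. Altogether $0.4\le(8+C(B+1))/L$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:sub}]
Each agent keeps each reference point with probability $\Lambda/r$. Let $\cL_a$ be the list of regions containing at most $5\Lambda$ kept points. By~\eqref{eq:bern}, whp at most $C\Lambda n/r$ points are kept, and
\[
\{h:\mu_a(h)\le2r\}\subseteq\cL_a\subseteq\{h:\mu_a(h)\le14r\}.
\]

The agent deletes kept points one at a time, as long as this leaves $\cL_a$ unchanged, and sends the rest. Every remaining point lies in a region with exactly $5\Lambda+1$ remaining points. Following the covering argument of~\cite{hy}, take a minimal family of such regions that covers the remaining points. Each member contains a point that no other member contains, so there are at most $L^\star$ members. Hence at most $(5\Lambda+1)L^\star$ points are sent.

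Let $\cL=\bigcap_a\cL_a$. By~\eqref{eq:bern}, whp it contains all admissible regions, and each member has $V(h)\le\frac32(28r+4\Lambda)+2\Lambda\le75r$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:sketch}]
Let $y_a$ be the sum of $v_x$ over the reference points of agent $a$, and let $y$ be the sum over the test points. For weights $w\ge0$ with $\sum_aw_a\le1$, put $d(w)=y-\sum_aw_ay_a$. Then
\[
\sum_aw_a\mu_a(h)=T(h)-\langle u_h,d(w)\rangle .
\]
Let $w^*$ be the true population fractions. The vector $d(w^*)$ is the contribution of the novelties plus a sum of independent centered vectors. The squared norm bounds of these vectors add up to at most $8\Gamma^2n$. By the bounded differences inequality, whp
\[
\|d(w^*)\|\le M:=\Gamma\big(s+C\sqrt{n\Lambda}\big).
\]

Put $\zeta=r/(16M)$ and $N=\lceil C(K+\Lambda)/\zeta^2\rceil$. Let $G$ be a public matrix with $N$ rows and independent $\mathcal N(0,1/N)$ entries. On a fixed subspace of dimension at most $K+2$, with probability at least $1-2e^{-\Lambda}$, all pairs of vectors satisfy $|\langle Gf,Gf'\rangle-\langle f,f'\rangle|\le\zeta\|f\|\|f'\|$ \cite[Thm.~4.6.1]{versh}. Whp this holds on the span of $u_h,y,y_1,\dots,y_K$ for every $h$.

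Each agent sends $Gy_a$ rounded to within Euclidean distance $1$. It sends zero if $\|Gy_a\|>2n\Gamma$, which does not happen on the event above. Since $\Gamma\le\sqrt{|\cC|}$, this takes $CN\Lambda$ bits, which is within the stated cost. Agent~1 then knows, for every $w$, a vector $\tilde d(w)$ within distance $1$ of $Gd(w)$.

Call $w$ \emph{plausible} if $\|\tilde d(w)\|\le3M$. The true $w^*$ is plausible, and every plausible $w$ has $\|d(w)\|\le5M$. For such $w$, the estimate $T(h)-\langle Gu_h,\tilde d(w)\rangle$ is within $5\zeta M+2\le r$ of $\sum_aw_a\mu_a(h)$.

Let $\cL$ consist of the regions whose estimate is at most $3r$ for every plausible $w$. Whp all admissible regions qualify. Every member has $\sum_aw_a^*\mu_a(h)\le4r$, and~\eqref{eq:bern} then gives $V(h)\le20r$.
\end{IEEEproof}

\end{document}
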